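\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tv}{\widetilde v}
\DeclareMathOperator{\Var}{Var}

\title{The Critical Dimension of Blockwise Empirical Likelihood\\ for Weakly Dependent Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A blockwise empirical likelihood region can cover the true parameter only if the convex hull of the block means contains the origin. We determine how many estimating equations this constraint allows. With sample size $n$ and block length $M$, the probability that the hull contains the origin falls sharply from one to zero as the number of equations passes $\kappa n/M$. The constant $\kappa$ depends only on the overlap of the blocks. It equals $1/2$ for disjoint blocks and lies between $1.15$ and $1.98$ for maximally overlapping blocks. The result holds for absolutely regular processes under moment conditions on one-dimensional projections. It needs no symmetry, no linear structure and no independence between coordinates. Above the threshold, no choice of critical value restores coverage, and with maximal overlap the adjusted blockwise region is the whole parameter space for every admissible tuning parameter of at least $1.3$. A region based on sign changes keeps its nominal level in every dimension.
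\end{abstract}

\section{Introduction}

Empirical likelihood (Owen, 1988) gives confidence regions without a parametric model, and Kitamura (1997) extended it to time series by applying it to the means of data blocks. In either form, the likelihood vanishes unless the origin lies in the convex hull of the estimating functions. The probability of this event is therefore a ceiling on coverage. For independent data the ceiling was studied by Tsao (2004), and its largest value follows from the work of Wendel (1962) and Wagner and Welzl (2001). Asymptotically, $n$ observations support at most $n/2$ equations.

Much less is known for dependent data. Zhang and Shao (2016) considered maximally overlapping blocks of length $M$, with $n/M$ and the number $q$ of equations held fixed. They computed the limiting ceiling for $q=1$ and bounded it for $q>1$, but their bound stays close to one until $q$ is exponentially large in $n/M$. They also noted that the theory for growing $q$ of Chang, Chen and Chen (2015) does not discuss the ceiling. Wang and Polonik (2019) removed the ceiling by adding a pseudo block, following Chen, Variyath and Abraham (2008). Their goal was proper coverage when the dimension is large relative to the sample size, although their theorems keep $q$ fixed. They argued informally that blocking and positive autocorrelation both lower the ceiling.

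This leaves open the dimension at which the constraint actually binds. Maximal overlap produces almost $n$ points, while there are only $n/M$ disjoint blocks, so counting points does not even give the order of magnitude. We prove that there is a sharp threshold at $q=\kappa n/M$, and that $\kappa$ is the same for all processes in a large nonparametric class.

For independent Gaussian observations, the existence of a threshold follows from conic geometry (Gordon, 1988; Amelunxen, Lotz, McCoy and Tropp, 2014; G\"otze, Kabluchko and Zaporozhets, 2019). Oymak and Tropp (2018) extended such thresholds to matrices with independent entries. Estimating functions are independent neither over time nor across coordinates. Moreover, when $q$ is much larger than $M$, a block mean need not be close to a Gaussian vector, so strong approximation is not available. We use only the normality of finitely many projections at a time, an idea taken from Montanari and Saeed (2022). This decides whether some hyperplane separates the origin from almost all block means. The main work is to pass from almost all to all. It rests on a leave-one-out argument and on a bound for sparse sums adapted from Gu\'edon, Litvak, Pajor and Tomczak-Jaegermann (2017) and Tikhomirov (2018).

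Section 2 sets up the notation and computes the dimension attached to a blocking scheme. Section 3 states the threshold theorem. Section 4 treats inference above the threshold, and Section 5 concludes. All proofs are in Section 6.

\section{Blockwise empirical likelihood and the convex hull constraint}

Let $x_1,\dots,x_n$ be observations and let $g(x;\theta)\in\R^q$ be an estimating function. Write $g_t=g(x_t;\theta_0)$, where $\theta_0\in\Theta$ is the true parameter. The blocks have length $M$ and start after the times $s_i=(i-1)L$, where $1\le L\le M$. Put
\[
K=\frac nM,\qquad Q=\Big\lfloor\frac{n-M}{L}\Big\rfloor+1,\qquad
T_i(\theta)=\frac1M\sum_{t=s_i+1}^{s_i+M}g(x_t;\theta),\quad i\le Q .
\]
The blockwise empirical likelihood (BEL) statistic is
\[
\Lambda(\theta)=\frac{2K}{Q}\inf\Big\{-\sum_{i=1}^Q\log(Q\pi_i):\ \pi_i>0,\ \sum_i\pi_i=1,\ \sum_i\pi_iT_i(\theta)=0\Big\}.
\]
Let $\mathcal H$ be the convex hull of $T_1(\theta_0),\dots,T_Q(\theta_0)$. For any finite critical value $\hat c$, including one found by Bartlett correction or by the bootstrap,
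\[
P\{\Lambda(\theta_0)\le\hat c\}\le P(0\in\mathcal H).
\]
If the block means are i.i.d.\ with a symmetric density, Wendel's formula gives $P(0\in\mathcal H)=P\{\mathrm{Bin}(Q-1,1/2)\ge q\}$. The threshold is then $Q/2$.

For overlapping blocks, $Q/2$ has to be replaced by another quantity. Let $e_i\in\R^n$ be the indicator vector of the $i$th block divided by $\sqrt M$, and let $h_\mu=\sum_i\mu_ie_i$ for $\mu\in[0,\infty)^Q$. With $|\cdot|$ the Euclidean norm and $z\sim N(0,I_n)$, define
\[
\delta_n=\E\max_{\mu\ge0}\{2z^\top h_\mu-|h_\mu|^2\}.
\]
This is the statistical dimension, in the sense of Amelunxen et al.\ (2014), of the cone generated by the $e_i$. It depends only on $(n,M,L)$ and can be simulated by nonnegative least squares.

\begin{theorem}\label{thm:kappa}
We always have $(K-1)/4\le\delta_n\le2K$. If $K\to\infty$ and $L/M\to\ell\in[0,1]$, then $\delta_n/K$ converges to a constant $\kappa(\ell)\le\kappa(0)$. Moreover,
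\[
\kappa(1)=\tfrac12,\qquad 1.15<\kappa(0)<1.98 .
\]
\end{theorem}

\section{The critical dimension}

The dimension $q$ and the law of $\{g_t\}$ may change with $n$. Let $\beta_n(k)$ be the coefficient of absolute regularity between $\sigma(g_t:t\le0)$ and $\sigma(g_t:t\ge k)$. Let $S=S_n$ be a positive definite matrix, usually the long-run variance, and put $G_k=S^{-1/2}(g_1+\dots+g_k)$. We write $\|\cdot\|_p$ for the $L^p$ norm. We assume that there are constants $p>4$ and $B<\infty$ and positive integers $r=r_n$ with the following properties.

\begin{enumerate}
\item[A.1] $\{g_t\}$ is strictly stationary with mean zero, and $n\beta_n(r)\to0$.
\item[A.2] $\|u^\top G_k\|_p\le B\sqrt k$ for all unit vectors $u$ and all $k\le n$.
\item[A.3] $k^{-1}\Var(G_k)-I_q\to0$ in operator norm whenever $k=k_n\le n$ and $k/r\to\infty$.
\item[A.4] $K\to\infty$ and $K=o\{(M/r)^{p/4}\}$.
\end{enumerate}

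Conditions A.2 and A.3 concern only the scalar series $u^\top S^{-1/2}g_t$. They hold, with $S$ the long-run variance, if these series have uniformly bounded moments of some order above $p$ and uniformly geometric strong mixing coefficients (Yokoyama, 1980). If $\beta_n(k)\le n^Ce^{-k/C}$, then $r$ can be of order $\log n$. Condition A.4 then allows $M=n^\alpha$ for $4/(p+4)<\alpha<1$. For the customary choice $M=n^{1/3}$ it requires $p>8$.

\begin{theorem}\label{thm:main}
Suppose that A.1--A.4 hold. Fix $\eps\in(0,1)$ and let
\[
\mathcal U=\big\{y\in\R^q:\ |S^{-1/2}y|<\eps/(40\sqrt M)\big\}.
\]
\begin{enumerate}
\item[(i)] If $q\le(1-\eps)\delta_n$, then $P(\mathcal U\subset\mathcal H)\to1$.
\item[(ii)] If $q\ge(1+\eps)\delta_n$, then $P(\mathcal U\cap\mathcal H=\emptyset)\to1$.
\end{enumerate}
In particular, if $L/M\to\ell$ and $qM/n\to c\in[0,\infty]$, then
\[
P(0\in\mathcal H)\to\begin{cases}1,&c<\kappa(\ell),\\0,&c>\kappa(\ell).\end{cases}
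\]
\end{theorem}

Passing from disjoint to maximally overlapping blocks multiplies the number of points by about $M$, but it multiplies the admissible dimension only by a constant between $2.3$ and $4$. The autocorrelations do not enter the threshold, so the effect of their sign seen in simulations disappears at first order as the blocks grow. Near the threshold, the radius of $\mathcal U$ has the same order as the error $\sqrt{q/n}$ of the sample mean. In case (ii) the hull therefore misses the origin by a fixed fraction of that error.

The theorem covers block means that are far from Gaussian. For even $p$, let the $g_t$ be i.i.d.\ vectors of $p$-wise independent fair signs, supported on polynomially many points. If $M=n^{1/3}$ and $q$ is of order $n^{2/3}$, a block mean takes only $e^{o(q)}$ values.

Unlike Wendel's formula, the theorem needs a moment condition even for i.i.d.\ symmetric data. Take $L=1$ and $g_t=e^{AU_t}z_t$, with independent $U_t$ uniform on $[0,1]$ and $z_t\sim N(0,I_q)$. As $A\to\infty$, each block mean points in the direction of the $z_t$ with the largest $U_t$ in its block. This index changes between consecutive blocks with probability $2/(M+1)$, so the number $N$ of limiting directions has $\E N\le2K$. Hence $P(N>2.2K)<0.91$. If $A=A_n$ grows fast enough and $q\sim1.12K$, Wendel's formula gives $\limsup P(0\in\mathcal H)\le0.91$, although $1.12<\kappa(0)$.

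\section{The tuning parameter and inference above the threshold}

The adjusted statistic $\Lambda_a(\theta)$ of Wang and Polonik (2019) uses the extra point $T_{Q+1}=-aQ^{-1}\sum_{i\le Q}T_i$, where $0<a=o(K)$. It is $2K/Q$ times the infimum of $-\sum_{i\le Q+1}\log\{(Q+1)\pi_i\}$ over probability vectors with $\sum_{i\le Q+1}\pi_iT_i(\theta)=0$. Emerson and Owen (2009) observed that adjusted statistics are bounded. Comparing their bound with the critical dimension gives the following result.

\begin{corollary}\label{cor}
Let $K\to\infty$, $q\ge\delta_n$ and $a=o(K)$. Suppose that $a\to\infty$, or that $L/M\to0$ and $a\ge1.3$. Then, for each fixed $\alpha\in(0,1)$ and all large $n$,
\[
\{\theta:\Lambda_a(\theta)<\chi^2_{q,1-\alpha}\}=\Theta\qquad\text{for every data set.}
\]
\end{corollary}

The corollary includes the usual choice $a=(\log n)/2$. For these tuning parameters, the adjusted region is uninformative throughout the range in which BEL fails.

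The threshold is a limitation of the method, and valid inference remains possible above it. Fix $d\ge2$ and let $\alpha\in(0,1)$ be a multiple of $2^{1-d}$. Select from the sample a pilot segment and $d$ further segments of common length $n_1$, all separated by at least $r$ observations. Let $\hat S$ be any positive definite matrix computed from the pilot segment. Let $Z_j(\theta)$ be the sum of $g(x_t;\theta)$ over the $j$th further segment. For $s\in\{-1,1\}^d$ with $s_1=1$, put
\[
U_s(\theta)=\Big|\hat S^{-1/2}\sum_{j=1}^ds_jZ_j(\theta)\Big|^2,\qquad
CR=\big\{\theta:\ \#\{s:U_s(\theta)\ge U_{(1,\dots,1)}(\theta)\}>\alpha2^{d-1}\big\}.
\]

\begin{proposition}\label{prop}
Under A.1--A.3, if $n_1/r\to\infty$, then $P(\theta_0\in CR)\to1-\alpha$ for every sequence $q=q_n$.
\end{proposition}

For a mean, $CR$ is bounded. Indeed, it lies in a finite union of balls in the metric of $\hat S^{-1}$, each having as a diameter the segment joining the averages of two complementary groups of data segments. Calibration by sign changes goes back to Hartigan (1969) and was developed for a few dependent groups by Canay, Romano and Shaikh (2017). Wang and Shao (2020) give a related test for high-dimensional time series. The proposition shows that normality of projections alone is enough to justify it.

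\section{Conclusion}

The convex hull constraint allows BEL about $\kappa n/M$ estimating equations, whatever the distribution and the autocorrelations of a process satisfying A.1--A.4. Since $\delta_n$ can be computed before the data are seen, this gives a direct upper limit on the block length for a given $q$.

We have not found $\kappa(0)$ in closed form, nor the width of the transition. The proof uses absolute regularity, which is stronger than the strong mixing assumed for fixed $q$. Corollary~\ref{cor} does not cover small fixed tuning parameters.

\section{Proofs}

\subsection{Proof of Theorem \ref{thm:kappa}}

Let $W$ be a two-sided Brownian motion and put $D(t)=W(t+1)-W(t)$. For a finitely supported measure $\mu\ge0$ on $\R$, let $f_\mu(s)=\mu([s-1,s])$. For a compact set $A$, define
\[
X(A)=\sup_{\mu\text{ on }A}\Big\{2\int D\,d\mu-\int f_\mu^2\Big\},\qquad\Delta(A)=\E X(A).
\]
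The inner product $e_i^\top e_j=(1-|s_i-s_j|/M)_+$ is the covariance of $D(s_i/M)$ and $D(s_j/M)$. Hence $\delta_n=\Delta(\ell_n\mathbb Z\cap[0,K-1])$, where $\ell_n=L/M$.

The function $\Delta$ is increasing and translation invariant. It is subadditive because $f_\mu\ge0$, and it is additive over sets at distance at least $1$ from each other. A single point has $\Delta=1/2$. There are at least $(K-1)/2$ disjoint blocks, so $\delta_n\ge(K-1)/4$.

For $0\le t\le1$ we can write $D(t)=\{\zeta+2V(t)-V(1)\}/\sqrt2$, where
\[
V(t)=\{W(1+t)-W(1)-W(t)\}/\sqrt2
\]
is a Brownian motion and $\zeta=W(2)/\sqrt2$ is an independent standard normal variable. Let $D^*$ be the maximum of $D$ on $[0,1]$ and let $\sigma$ be its location. We use two classical facts (see Karatzas and Shreve, 1991, Section 2.8). First, $\sigma$ has the arcsine law, and $V(\sigma)/\sqrt\sigma$ and $\{V(\sigma)-V(1)\}/\sqrt{1-\sigma}$ are Rayleigh variables, independent of each other and of $\sigma$. Second, $2V(\sigma)-V(1)$ has the $\chi_3$ law. The first fact gives
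\begin{equation}\label{eq:cond}
\E(D^{*2}\mid\sigma)=\tfrac12\big\{3+\pi\sqrt{\sigma(1-\sigma)}\big\},\qquad \E D^{*2}=2 .
\end{equation}
The second, with polar coordinates in $\R^4$, gives
\begin{equation}\label{eq:neg}
\E(D^*)_-^2=\frac4\pi\int_{3\pi/4}^{\pi}(1+\sin2\phi)\sin^2\phi\,d\phi=\frac12-\frac3{2\pi}.
\end{equation}

\emph{Upper bound.} Let $f(s)=\max_{s-1\le t\le s}D(t)_+$. Then $D(t)\le\int_t^{t+1}f$, so $\int D\,d\mu\le\int ff_\mu$. It follows that $X(A)\le\int_{A+[0,1]}f^2$. By \eqref{eq:cond} and \eqref{eq:neg},
\begin{equation}\label{eq:upper}
\Delta(A)\le\Big(\frac32+\frac3{2\pi}\Big)\,\mathrm{Leb}(A+[0,1]).
\end{equation}
The constant is less than $1.98$. In particular $\delta_n\le2K$.

\emph{Existence of the limit.} Put $A_{\ell,T}=\ell\mathbb Z\cap[0,T]$ for $\ell>0$, and $A_{0,T}=[0,T]$. Packing and covering by translates give
\[
\Big\lfloor\frac{K-1}{T+2}\Big\rfloor\Delta(A_{\ell_n,T})\le\delta_n\le\Big(\frac KT+1\Big)\Delta(A_{\ell_n,T}).
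\]
If $T$ is not a multiple of $\ell$, then $A_{\ell_n,T}\to A_{\ell,T}$ in the Hausdorff metric. The function $X$ is continuous in this metric on subsets of $[0,T]$. This holds because $D$ is continuous and, as $\int f_\mu^2\ge\mu(\R)^2/(T+1)$, only measures of mass at most $2(T+1)\max_{[0,T]}|D|$ matter. By dominated convergence, all limit points of $\delta_n/K$ lie between $\Delta(A_{\ell,T})/(T+2)$ and $\Delta(A_{\ell,T})/T$. Letting $T\to\infty$ and using \eqref{eq:upper} shows that the limit $\kappa(\ell)$ exists. It also gives $\kappa(\ell)\le\kappa(0)<1.98$ and $\kappa(1)=1/2$.

\emph{Lower bound for $\kappa(0)$.} Let $D$ attain its maximum $D_k^*$ on $[k,k+1]$ at $k+\sigma_k$, and place a mass $b_k\ge0$ at that point. Since $(\sigma_k-\sigma_{k+1})_+\le\sigma_k(1-\sigma_{k+1})$,
\[
\int f_\mu^2=\sum_kb_k^2+2\sum_kb_kb_{k+1}(\sigma_k-\sigma_{k+1})_+\le\sum_kb_k^2\{1+\sigma_k^2+(1-\sigma_k)^2\}.
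\]
The last factor equals $2\{1-\sigma_k(1-\sigma_k)\}$ and is at least $3/2$. Optimizing each $b_k$ and using \eqref{eq:cond} and \eqref{eq:neg}, we get
\[
\kappa(0)\ge\E\frac{(D^*)_+^2}{2\{1-\sigma(1-\sigma)\}}
\ge\frac{\sqrt3}2+\frac{\pi}{6\sqrt3}-\frac23\Big(\frac12-\frac3{2\pi}\Big)>1.15 .
\]
Here we used $\E\{1-\sigma(1-\sigma)\}^{-1}=2/\sqrt3$ and $\int_0^1(1-t+t^2)^{-1}dt=2\pi/(3\sqrt3)$. \qed

\subsection{Two inequalities for independent vectors}

From now on, $\iota=1/4-1/p>0$. The constants $C$ depend only on $p$, $B$ and $\eps$.

\begin{lemma}\label{lem:shell}
Let $Y_1,\dots,Y_k\in\R^q$ be independent and centered, with $\|u^\top Y_i\|_p\le\sigma|u|$ for all $u$. Their sum $\Sigma_k$ satisfies
\[
\|u^\top\Sigma_k\|_p\le C\sigma\sqrt k\,|u|,\qquad
\big\||\Sigma_k|^2-\E|\Sigma_k|^2\big\|_{p/2}\le C\sigma^2(q\sqrt k+k\sqrt q).
\]
\end{lemma}

\begin{proof}
For martingale differences $d_i$ and $s\ge2$, Burkholder's inequality gives $\|\sum d_i\|_s^2\le C_s\sum\|d_i\|_s^2$. This proves the first bound. For the second, take $d_i=|Y_i|^2-\E|Y_i|^2+2Y_i^\top\Sigma_{i-1}$. Minkowski's inequality gives $\||Y_i|^2\|_{p/2}\le\sigma^2q$. Conditioning on $\Sigma_{i-1}$ gives $\|Y_i^\top\Sigma_{i-1}\|_p\le\sigma\||\Sigma_{i-1}|\|_p\le C\sigma^2\sqrt{qk}$.
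\end{proof}

The proof of the next lemma follows the decoupling and order statistic method of Gu\'edon et al.\ (2017) and Tikhomirov (2018). We need a version in which each summand is chosen from a list.

\begin{lemma}\label{lem:sparse}
Let the lists $V_j=(y_{j1},\dots,y_{jN})$, $j\le J$, of random vectors in $\R^q$ be independent, with $\|u^\top y_{jl}\|_p\le\sigma|u|$ for all $u$. Put $y^*=\max_{j,l}|y_{jl}|$. Call $y=\sum_ja_jy_{j,l(j)}$ a $k$-sum if $|a|\le1$ and $a$ has at most $k$ nonzero entries, the labels $l(j)$ being arbitrary. For $1\le k\le J$ there is a random variable $Z\ge0$ with
\[
\E Z\le C\sigma\sqrt k\,(JN/k)^{1/2-\iota}
\]
such that every $k$-sum satisfies
\[
|y|\le y^*+Z,\qquad\Big||y|^2-\sum_ja_j^2|y_{j,l(j)}|^2\Big|\le Z(y^*+Z).
\]
\end{lemma}

\begin{proof}
Take $\sigma=1$ and let $A$ be the largest norm of a $k$-sum. Fix $\mathcal S\subset\{1,\dots,J\}$. Let $\Phi(s,t)$ be the supremum of $|y^\top y'|$ over $s$-sums $y$ supported in $\mathcal S$ and $t$-sums $y'$ supported outside $\mathcal S$. Put $\tau=8/(p+4)<1$. For $1\le s\le k$, set
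\[
s'=\lceil\tau s\rceil,\qquad R=JN/s,\qquad \rho_s=\tfrac12(s/k)^{1-\tau}.
\]

For each support in $\mathcal S$ of size at most $s$ and each choice of labels, take a $\rho_s$-net of the unit sphere of coefficients. Since $k/s\le R$, this produces at most $(eR)^s(3/\rho_s)^s\le(6eR^{2-\tau})^s$ sums. For each nonzero such sum $y$, consider the $s'$th largest of the numbers $\max_l|y^\top y_{jl}|/|y|$, $j\notin\mathcal S$, taken to be zero if there are fewer than $s'$ of them. Let $Z_s$ be its maximum over these $y$. Conditioning on the lists in $\mathcal S$ and using a union bound, we obtain
\[
P(Z_s>t)\le(6eR^{2-\tau})^s\binom J{s'}(Nt^{-p})^{s'}\le(CR^{2/\tau}t^{-p})^{s'}.
\]
As $2/\tau=p(1/2-\iota)$, it follows that $\E Z_s\le CR^{1/2-\iota}$.

For $y$ in the net, split an $s$-sum $y'$ into its part on the $s'-1$ indices with the largest numbers and the remainder. This gives
\[
(1-\rho_s)\Phi(s,s)\le\Phi(s,s'-1)+A\sqrt s\,Z_s .
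\]
Exchanging the two sides gives $(1-\rho_s)\Phi(s,s'-1)\le\Phi(s'-1,s'-1)+A\sqrt s\,Z_s'$, where $\E Z_s'$ obeys the same bound as $\E Z_s$.

Iterate from $s=k$ down to $s=0$. Since $s'-1<\tau s$, the product of the factors $(1-\rho_s)^{-2}$ is bounded, and the sum of the terms $s^{\iota}$ is at most $Ck^\iota$. Thus $\Phi(k,k)\le AZ_{\mathcal S}$, where $\E Z_{\mathcal S}\le C\sqrt k(JN/k)^{1/2-\iota}$.

The off-diagonal part of $|y|^2$ is four times the average, over all $\mathcal S$, of the inner product between the parts of $y$ inside and outside $\mathcal S$. Its absolute value is therefore at most $AZ$, where $Z$ is four times the average of the $Z_{\mathcal S}$. Hence $A^2\le y^{*2}+AZ$, and so $A\le y^*+Z$.
\end{proof}

\subsection{Reduction to independent pieces}

Assume A.1--A.4. By a linear change of coordinates we take $S=I_q$. In case (i) of Theorem~\ref{thm:main}, append independent i.i.d.\ standard normal coordinates until $q=\lfloor(1-\eps)\delta_n\rfloor$. In case (ii), discard coordinates until $q=\lceil(1+\eps)\delta_n\rceil$. The assumptions are preserved, and the conclusion for the new array implies the conclusion for the original one. We may thus assume that $K/C\le q\le CK$.

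Put $v_i=\sqrt M\,T_i(\theta_0)$. For $b=0,1,\dots$, \emph{cell} $b$ consists of the indices $i$ with $bM/2\le s_i<(b+1)M/2$. Sums over $b$ run over the nonempty cells, of which there are at most $2K$. For any family $y=(y_i)_{i\le Q}$ in $\R^q$ and any $\mu\ge0$, define
\[
\|y\|_*^2=\sup_{|u|=1}\frac1K\sum_b\max_{i\in b}(u^\top y_i)^2,\qquad
[\mu]^2=\sum_b\Big(\sum_{i\in b}\mu_i\Big)^2,\qquad|\mu|_1=\sum_i\mu_i .
\]
Then
\begin{equation}\label{eq:basic}
\Big|\sum_i\mu_iy_i\Big|\le\sqrt K\,\|y\|_*[\mu],\qquad[\mu]\le\sqrt2\,|h_\mu|,\qquad|\mu|_1\le\sqrt K\,|h_\mu| .
\end{equation}
The first and third inequalities follow from Cauchy--Schwarz. The second holds because all $e_i^\top e_j$ are nonnegative and $e_i^\top e_j\ge1/2$ within a cell.

We use the following standard fact (Yu, 1994). If at most $n$ stretches of the series are separated by at least $r$ observations, their joint law is within $n\beta_n(r)=o(1)$, in total variation, of the product of their marginal laws. In bounding the probability of an event that depends on one such family, we may therefore treat the stretches as independent.

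By A.4 we can choose integers $w$ with
\begin{equation}\label{eq:w}
w/r\to\infty,\qquad K^{2/p}\sqrt{w/M}\to0 .
\end{equation}
Divide time into consecutive periods of length $w$. In each period, call the sum of the first $w-r$ vectors $g_t$ a \emph{long sum}, and the sum of the last $r$ a \emph{short sum}. Fix $\eta\in(0,1/4]$, let $m$ be the largest multiple of $w$ not exceeding $\eta M$, and put $J=\lfloor n/m\rfloor$. For $j\le J$, let $\sqrt m\,\xi_j$ be the total of the long sums in $((j-1)m,jm]$. Define
\[
I_i=\{j:s_i<jm\le s_i+M\},\qquad\tv_i=\sqrt{m/M}\sum_{j\in I_i}\xi_j .
\]
Statements that involve only the $\xi_j$ are made in the model where the long sums are independent. The probability bounds then hold for the original series up to $o(1)$. In that model, $\|u^\top\xi_j\|_p\le C|u|$ by Lemma~\ref{lem:shell}, and $\Var(\xi_j)-I_q\to0$ in operator norm by A.3.

\begin{lemma}\label{lem:approx}
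For each fixed $\eta$:
\begin{enumerate}
\item[(a)] $\limsup_nP(\|v-\tv\|_*>t)\le C\eta^\iota/t$ for every $t>0$;
\item[(b)] $\limsup_n\E\|\tv\|_*\le C$;
\item[(c)] $\max_{j\le J}\big||\xi_j|^2/q-1\big|\to0$ in probability.
\end{enumerate}
\end{lemma}

\begin{proof}
A \emph{run} is a sum of consecutive terms of one of three sequences: the long sums, the short sums, or the $g_t$. Round both endpoints of block $i$ down, first to a multiple of $w$ and then to a multiple of $m$. This expresses $\sqrt M(v_i-\tv_i)$ as a signed sum of
\begin{itemize}
\item two runs of fewer than $m/w$ long sums,
\item one run of at most $2M/w$ short sums, and
\item two runs of fewer than $w$ single observations.
\end{itemize}
For $i$ in cell $b$, these runs use only times in $E_b=((b-1)M/2,(b+3)M/2]$. Every run is a sum of dyadic runs, with index sets $(k2^l,(k+1)2^l]$, and at most two of them are needed at each level $l$.

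Fix one of the three sequences and a level $l$. Put $x=2^lw/M$ for long or short sums, and $x=2^l/M$ for single observations. Let $V_b$ list the dyadic runs of this level inside $E_b\cap[1,n]$, padded with zeros to a common length. Each list has at most $C/x$ entries, and there are at most $CK/x$ runs in total. By the triangle inequality, $\|v-\tv\|_*$ is at most $C$ times the sum, over the sequences and levels, of
\[
\varrho_l=\sup_{|u|=1}\Big\{\frac1{KM}\sum_b\max_{y\in V_b}(u^\top y)^2\Big\}^{1/2}.
\]

Split the cells into residue classes modulo $5$. Within a class, the sets $E_b$ are separated by $M/2$. We handle each sequence and each class separately, with all levels together. We may then treat as independent the long sums, the short sums, or the stretches $E_b$, respectively. In each case $\|u^\top y\|_p\le C\sqrt{xM}\,|u|$ for $y\in V_b$. Apply Lemma~\ref{lem:sparse} with $k$ equal to the number of lists. By duality, the contribution of the class to $\varrho_l$ has expectation at most
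\begin{equation}\label{eq:level}
C\big\{x^\iota+(KM)^{-1/2}\,\E y^*\big\}.
\end{equation}

For long sums and $x\le2$, Lemma~\ref{lem:shell} gives
\[
\E y^{*2}\le CqM\Big\{x+(K/x)^{2/p}\Big(\sqrt{xw/M}+\frac x{\sqrt q}\Big)\Big\}\le CKMx^{2\iota}.
\]
The last step uses \eqref{eq:w} and $K^{2/p}/\sqrt q\to0$. So \eqref{eq:level} is at most $Cx^\iota$, and the levels with $x\le\eta$ contribute at most $C\eta^\iota$.

For short sums, the same calculation applies with every vector smaller by the factor $\sqrt{r/w}$. The levels with $x\le2$ contribute $o(1)$.

For single observations we have $x\le w/M$, and A.2 and \eqref{eq:w} give
\[
\E y^*\le C(K/x)^{1/p}\sqrt{qxM}\le C\sqrt{KM}\,x^\iota .
\]
These levels contribute $O\{(w/M)^\iota\}=o(1)$. Markov's inequality now proves (a).

The vector $\sqrt M\,\tv_i$ is a run of at most $2M/w$ long sums inside $E_b$, so the bound for long sums also proves (b). Finally, Lemma~\ref{lem:shell} gives
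\[
\E\max_j\big||\xi_j|^2-\E|\xi_j|^2\big|\le CqJ^{2/p}\big(\sqrt{w/m}+q^{-1/2}\big)=o(q).
\]
Since $\E|\xi_j|^2/q\to1$, this proves (c).
\end{proof}

\subsection{Comparison with Gaussian data}

Let $g_t^\circ$ be i.i.d.\ $N(0,I_q)$ and independent of the data. Construct $v^\circ$, $\xi^\circ_j$ and $\tv^\circ$ from them with the same $r$, $w$ and $m$. Lemma~\ref{lem:approx} applies to these too. For a fixed Lipschitz function $\varphi:\R\to[0,1]$, put
\[
F(y)=\min_{|u|=1}\frac1K\sum_b\varphi\Big(\max_{i\in b}u^\top y_i\Big).
\]
The next proof is a Lindeberg replacement. The polynomial approximation in it is the device used by Montanari and Saeed (2022).

\begin{lemma}\label{lem:univ}
For fixed $\eta$, both $F(\tv)-\E F(\tv^\circ)$ and $F(\tv^\circ)-\E F(\tv^\circ)$ tend to zero in probability. Moreover, $F(v)-F(v^\circ)\to0$ in probability.
\end{lemma}

\begin{proof}
Each $\xi_j$ enters at most three cells, so changing it alters $F(\tv)$ by at most $3/K$. By the Efron--Stein inequality, $F(\tv)$ and $F(\tv^\circ)$ have variance $O(J/K^2)=o(1)$. It remains to compare their means.

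Let $\mathcal N$ be a $\rho$-net of the unit sphere with at most $(3/\rho)^q$ points. For $\lambda>0$, put
\[
F_\lambda(y)=-\frac1{\lambda K}\log\sum_{u\in\mathcal N}\exp\Big\{-\lambda\sum_b\varphi\Big(\max_{i\in b}u^\top y_i\Big)\Big\}.
\]
Then
\[
|F(y)-F_\lambda(y)|\le\sqrt2\,\mathrm{Lip}(\varphi)\,\rho\|y\|_*+C\lambda^{-1}\log(3/\rho).
\]
By Lemma~\ref{lem:approx}(b), it suffices to show that $\E F_\lambda(\tv)-\E F_\lambda(\tv^\circ)\to0$ for fixed $\rho$ and $\lambda$.

Replace the $\xi_j$ by the $\xi_j^\circ$ one at a time. At step $j$, condition on all the other vectors. As a function of the $j$th vector $\xi$, the quantity $F_\lambda$ is a constant minus $(\lambda K)^{-1}\log\Psi(\xi)$, where
\[
\Psi(\xi)=\sum_{u\in\mathcal N}\omega_u\exp\{-\lambda f_u(u^\top\xi)\}\in[e^{-3\lambda},1].
\]
Here $\omega$ is a probability vector, and each $f_u:\R\to[0,3]$ has Lipschitz constant at most $3\,\mathrm{Lip}(\varphi)$.

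For fixed $k$, the power $\Psi(\xi)^k$ is a weighted average of functions of $(u_1^\top\xi,\dots,u_k^\top\xi)$, with $u_1,\dots,u_k$ unit vectors. These functions are uniformly bounded and uniformly Lipschitz. The laws of this $k$-vector under $\xi=\xi_j$ and under $\xi=\xi_j^\circ$ are at bounded Lipschitz distance $o(1)$, uniformly in the unit vectors. Indeed, along any subsequence on which the Gram matrix of $u_1,\dots,u_k$ converges, both laws have the same normal limit. This follows from Lyapunov's theorem, since $\xi_j$ is a sum of $m/w\to\infty$ independent terms.

Thus $\E\Psi(\xi_j)^k-\E\Psi(\xi_j^\circ)^k\to0$ for each $k$, uniformly in $j$ and in the conditioning. Approximating the logarithm by polynomials on $[e^{-3\lambda},1]$ gives the same for $\log\Psi$. Each of the $J=O(K)$ replacements therefore changes $\E F_\lambda$ by $o(1/K)$, uniformly in $j$. This proves the first assertion.

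For the second, use $|F(v)-F(\tv)|\le\sqrt2\,\mathrm{Lip}(\varphi)\|v-\tv\|_*$ for both arrays, apply Lemma~\ref{lem:approx}(a), and let $\eta\to0$.
\end{proof}

Put $\gamma=\eps/20$.

\begin{lemma}\label{lem:gauss}
In case (i), there is $\rho>0$ such that, with probability tending to one, every unit vector $u$ has $\max_{i\in b}u^\top v_i^\circ\ge\gamma$ for more than $\rho K$ cells $b$. In case (ii), with probability tending to one, $|\sum_i\mu_iv_i^\circ|\ge2\gamma\sqrt K\,|h_\mu|$ for all $\mu\ge0$.
\end{lemma}

\begin{proof}
We have $v_i^\circ=\Gamma e_i$, where $\Gamma$ is a standard Gaussian $q\times n$ matrix. Let $\mathcal T$ be the set of unit vectors in a closed convex cone of statistical dimension $\delta\ge1$. Its Gaussian width $\E\max_{h\in\mathcal T}z^\top h$ lies between $\sqrt{\delta-1}$ and $\sqrt\delta$ (Amelunxen et al., 2014). The minimax comparison of Gordon (1988) therefore gives
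\[
\E\min_{h\in\mathcal T}|\Gamma h|\ge\sqrt{q-1}-\sqrt\delta,\qquad
\E\min_{|u|=1}\max_{h\in\mathcal T}u^\top\Gamma h\ge\sqrt{\delta-1}-\sqrt q .
\]
Both minima are $1$-Lipschitz functions of $\Gamma$. Each falls more than $\gamma\sqrt K$ below its mean with probability at most $e^{-\gamma^2K/2}$. Recall that $\delta_n\ge K/5$ for large $n$. In case (ii) we then have $\sqrt{q-1}-\sqrt{\delta_n}\ge3\gamma\sqrt K$ eventually, and the claim follows.

In case (i), delete any set of at most $\rho K$ cells. By subadditivity and \eqref{eq:upper}, the remaining $e_i$ generate a cone with $\delta\ge\delta_n-3\rho K$. For small $\rho$ and large $n$, this gives $\sqrt{\delta-1}-\sqrt q\ge2\gamma\sqrt K$. There are at most $(2e/\rho)^{\rho K}$ possible deletions, which is at most $e^{\gamma^2K/4}$ for small $\rho$.

Hence, with probability tending to one, the following holds for all deletions and all unit vectors $u$. Some $\mu\ge0$ supported on the remaining cells has $|h_\mu|=1$ and $\sum_i\mu_iu^\top v_i^\circ\ge\gamma\sqrt K$. By \eqref{eq:basic}, $|\mu|_1\le\sqrt K$, so some remaining index has $u^\top v_i^\circ\ge\gamma$. Since the deletion was arbitrary, more than $\rho K$ cells contain such an index.
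\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\emph{Part (i).} Choose $\varphi$ equal to $0$ on $(-\infty,\gamma/2]$ and to $1$ on $[\gamma,\infty)$. By Lemma~\ref{lem:gauss}, $F(v^\circ)\ge\rho$ with probability tending to one. By Lemma~\ref{lem:univ}, $P\{F(v)>0\}\to1$. On this event $\max_iu^\top v_i>\gamma/2$ for every unit vector $u$. The convex hull of the $v_i$ then contains the ball of radius $\gamma/2=\eps/40$.

\medskip
\emph{Part (ii).} We must show that, with probability tending to one,
\begin{equation}\label{eq:goal}
\Big|\sum_i\mu_iv_i\Big|\ge\frac\gamma2\,|\mu|_1
\end{equation}
for all $\mu\ge0$. In Steps 1 and 2, $\eta$ is fixed and sufficiently small, and $C_\eta$ denotes constants that may depend on it.

\emph{Step 1: a direction with small total violation.} By Lemmas~\ref{lem:approx}(a) and~\ref{lem:gauss} and by \eqref{eq:basic}, for large $n$ there is probability at least $1/2$ that
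\[
\Big|\sum_i\mu_i\tv_i^\circ\Big|\ge\big(2\gamma-\sqrt2\,\|v^\circ-\tv^\circ\|_*\big)\sqrt K\,|h_\mu|\ge\gamma|\mu|_1\qquad\text{for all }\mu\ge0 .
\]
On this event, some unit vector $u$ has $u^\top\tv_i^\circ\le-\gamma$ for all $i$. Take $\varphi(t)=\min\{1,(t+\gamma)_+\}$. Then $P\{F(\tv^\circ)=0\}\ge1/2$. Lemma~\ref{lem:univ} gives first $\E F(\tv^\circ)\to0$, and then $F(\tv)\to0$ in probability.

Let $u$ attain $F(\tv)$. At most $KF(\tv)$ cells have $\max_{i\in b}(\gamma+u^\top\tv_i)>1$. By Cauchy--Schwarz and Lemma~\ref{lem:approx}(b),
\begin{equation}\label{eq:l1}
\frac1K\sum_b\max_{i\in b}(\gamma+u^\top\tv_i)_+\le F(\tv)+\sqrt{F(\tv)}\,\big(\|\tv\|_*+2\gamma\big)=o_P(1).
\end{equation}

Let $\mathcal I$ be the collection of distinct sets $I_i$, and write $\tv_I$ for the vector belonging to $I\in\mathcal I$. Each cell gives at most $C_\eta$ of these sets, and each set occurs in at most two cells. Each set has at most $C_\eta$ elements, and each $j$ lies in at most $C_\eta$ sets. Define
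\[
H(u)=\sum_{I\in\mathcal I}(\gamma+u^\top\tv_I)_+ .
\]
Let $\hat u$ be a measurable minimizer of $H$ on the unit sphere, and put $d_I=(\gamma+\hat u^\top\tv_I)_+$. By \eqref{eq:l1}, $\sum_Id_I=o_P(K)$.

\emph{Step 2: the violation is also small in mean square.} Let $H_j$ be the function $H$ with $\xi_j$ replaced by zero, and let $u_j$ be a measurable minimizer of $H_j$ on the sphere. Then $u_j$ is independent of $\xi_j$. The two minimizing properties give
\begin{equation}\label{eq:loo}
H(\hat u)-H_j(\hat u)\le H(u_j)-H_j(u_j)\le C_\eta|u_j^\top\xi_j| .
\end{equation}
Suppose that $d_I>2\gamma$. Then $\hat u^\top\tv_I>d_I/2$, so some $j\in I$ satisfies $\sqrt{m/M}\,\hat u^\top\xi_j\ge d_I/(2\,\#I)$. Replacing this $\xi_j$ by zero increases no term of $H(\hat u)$, and it lowers the term indexed by $I$ by at least $d_I/(2\,\#I)$. By \eqref{eq:loo} we therefore have, in all cases,
\[
d_I\le2\gamma+C_\eta\max_{j\in I}|u_j^\top\xi_j| .
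\]
Independence gives $\E d_I^4\le C_\eta$. By H\"older's inequality,
\[
\sum_Id_I^2\le\Big(\sum_Id_I\Big)^{2/3}\Big(\sum_Id_I^4\Big)^{1/3}=o_P(K).
\]

\emph{Step 3: diffuse weights.} Take the inner product with $-\hat u$ and use \eqref{eq:basic} and Step 2. Uniformly in $\mu\ge0$,
\[
\Big|\sum_i\mu_iv_i\Big|\ge\gamma|\mu|_1-\sqrt K\,[\mu]\,\big\{\|v-\tv\|_*+o_P(1)\big\}.
\]
Fix $\nu\in(0,1/4)$. Consider the event that \eqref{eq:goal} fails for some $\mu$ with $|\mu|_1\ge\nu\sqrt K[\mu]$. By Lemma~\ref{lem:approx}(a), its probability has upper limit at most $C\eta^\iota/\nu$. The event does not involve $\eta$, so its probability tends to zero.

\emph{Step 4: concentrated weights.} Now let $\eta\in(0,1/4]$ be arbitrary. Suppose that $[\mu]=1$ and $|\mu|_1<\nu\sqrt K$. Let $\mu'$ be the restriction of $\mu$ to the cells of mass greater than $K^{-1/2}$. There are at most $\nu K$ such cells. Also $[\mu-\mu']^2\le\nu$, and hence $[\mu']\ge1/2$.

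Write $\sum_i\mu_i'\tv_i=\sum_ja_j\xi_j$, with $a_j=\sqrt{m/M}\sum_{i:\,j\in I_i}\mu_i'$. A cell involves at most $2M/m$ indices $j$, so $a$ has at most $3\nu J$ nonzero entries. For $i$ and $i'$ in the same cell, $\#(I_i\cap I_{i'})\ge M/(4m)$. Hence $|a|\ge[\mu']/2\ge1/4$.

Apply Lemma~\ref{lem:sparse} to the $\xi_j$, with $N=1$ and $k=\lceil3\nu J\rceil$. For large $n$ it gives $\E Z\le C\nu^\iota\sqrt{K/\eta}$. Suppose that $Z\le\sqrt q/10$ and that $q/2\le|\xi_j|^2\le2q$ for all $j$. Then
\[
\Big|\sum_ja_j\xi_j\Big|^2\ge|a|^2\big\{q/2-Z(\sqrt{2q}+Z)\big\}\ge q/64 .
\]
By \eqref{eq:basic}, it follows that
\[
\Big|\sum_i\mu_iv_i\Big|\ge\frac{\sqrt q}8-\sqrt K\big(\|v-\tv\|_*+\sqrt\nu\,\|\tv\|_*\big).
\]
By Lemma~\ref{lem:approx} and Markov's inequality, the left side is at least $\sqrt q/16$ for all such $\mu$, outside an event of probability at most
\[
C\big(\eta^\iota+\sqrt\nu+\nu^\iota\eta^{-1/2}\big)+o(1).
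\]
For small $\nu$ we have $\sqrt q/16\ge\gamma\nu\sqrt K/2\ge\gamma|\mu|_1/2$, which gives \eqref{eq:goal}. The probability bound is made arbitrarily small by choosing first $\eta$ and then $\nu$. Together with Step 3, this proves (ii).

The last assertion of the theorem follows from (i), (ii) and Theorem~\ref{thm:kappa}. \qed

\subsection{Proofs for Section 4}

\begin{proof}[Proof of Corollary \ref{cor}]
As in Emerson and Owen (2009), the weights $\pi_i=a/\{Q(1+a)\}$ for $i\le Q$ and $\pi_{Q+1}=1/(1+a)$ are feasible for every $\theta$. For large $n$ we have $a\le Q$, and so
\[
\Lambda_a(\theta)\le\frac{2K}Q\Big\{Q\log\frac{Q(1+a)}{(Q+1)a}+\log\frac{1+a}{Q+1}\Big\}\le2K\log(1+1/a).
\]
This is $o(K)$ if $a\to\infty$, and at most $1.142K$ if $a\ge1.3$. Since $\chi^2_{q,1-\alpha}/q\to1$ and $q\ge\delta_n$, the claim follows from Theorem~\ref{thm:kappa}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop}]
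Take $S=I_q$ and evaluate everything at $\theta_0$. Treat the segments as independent and condition on $\hat S$. Split each segment into long and short sums with a period $w'$ such that $r\ll w'\ll n_1$. The short sums and the incomplete period are negligible in each direction, and Lyapunov's theorem applies to the long sums. Thus the projection of $Z_j/\sqrt{n_1}$ on any sequence of subspaces of dimension less than $d$ is asymptotically standard normal. Weak convergence to a nondegenerate normal law is uniform over convex sets (Ranga Rao, 1962).

Each difference $U_s-U_{(1,\dots,1)}$ is affine in $Z_j$, because the diagonal terms cancel. Given the other vectors, the event $\{\theta_0\in CR\}$ is therefore a disjoint union of a bounded number of convex sets. These sets depend on $Z_j$ only through its projection on the span of the $\hat S^{-1}Z_i$, $i\ne j$. Replacing the vectors $Z_j/\sqrt{n_1}$ one at a time by standard normal vectors thus changes the coverage by $o(1)$.

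For normal vectors the $U_s$ are almost surely distinct. Invariance under sign changes makes the rank of $U_{(1,\dots,1)}$ uniform, so the coverage is exactly $1-\alpha$.
\end{proof}

\section*{References}
\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item Amelunxen, D., Lotz, M., McCoy, M. B. and Tropp, J. A. (2014). Living on the edge: phase transitions in convex programs with random data. \emph{Inf. Inference} 3, 224--294.
\item Canay, I. A., Romano, J. P. and Shaikh, A. M. (2017). Randomization tests under an approximate symmetry assumption. \emph{Econometrica} 85, 1013--1030.
\item Chang, J., Chen, S. X. and Chen, X. (2015). High dimensional generalized empirical likelihood for moment restrictions with dependent data. \emph{J. Econometrics} 185, 283--304.
\item Chen, J., Variyath, A. M. and Abraham, B. (2008). Adjusted empirical likelihood and its properties. \emph{J. Comput. Graph. Statist.} 17, 426--443.
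\item Emerson, S. C. and Owen, A. B. (2009). Calibration of the empirical likelihood method for a vector mean. \emph{Electron. J. Stat.} 3, 1161--1192.
\item Gordon, Y. (1988). On Milman's inequality and random subspaces which escape through a mesh in $\R^n$. \emph{Lecture Notes in Math.} 1317, 84--106.
\item G\"otze, F., Kabluchko, Z. and Zaporozhets, D. (2019). Grassmann angles and absorption probabilities of Gaussian convex hulls. arXiv:1911.04184.
\item Gu\'edon, O., Litvak, A. E., Pajor, A. and Tomczak-Jaegermann, N. (2017). On the interval of fluctuation of the singular values of random matrices. \emph{J. Eur. Math. Soc.} 19, 1469--1505.
\item Hartigan, J. A. (1969). Using subsample values as typical values. \emph{J. Amer. Statist. Assoc.} 64, 1303--1317.
\item Karatzas, I. and Shreve, S. E. (1991). \emph{Brownian Motion and Stochastic Calculus}, 2nd ed. Springer.
\item Kitamura, Y. (1997). Empirical likelihood methods with weakly dependent processes. \emph{Ann. Statist.} 25, 2084--2102.
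\item Montanari, A. and Saeed, B. (2022). Universality of empirical risk minimization. \emph{Proc. 35th Conference on Learning Theory}.
\item Owen, A. B. (1988). Empirical likelihood ratio confidence intervals for a single functional. \emph{Biometrika} 75, 237--249.
\item Oymak, S. and Tropp, J. A. (2018). Universality laws for randomized dimension reduction, with applications. \emph{Inf. Inference} 7, 337--446.
\item Ranga Rao, R. (1962). Relations between weak and uniform convergence of measures with applications. \emph{Ann. Math. Statist.} 33, 659--680.
\item Tikhomirov, K. (2018). Sample covariance matrices of heavy-tailed distributions. \emph{Int. Math. Res. Not.} 2018, 6254--6289.
\item Tsao, M. (2004). Bounds on coverage probabilities of the empirical likelihood ratio confidence regions. \emph{Ann. Statist.} 32, 1215--1221.
\item Wagner, U. and Welzl, E. (2001). A continuous analogue of the upper bound theorem. \emph{Discrete Comput. Geom.} 26, 205--219.
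\item Wang, G. and Polonik, W. (2019). Adjusted blockwise empirical likelihood ratio confidence region with proper finite sample coverage accuracy for weakly dependent data. arXiv:1912.07699.
\item Wang, R. and Shao, X. (2020). Hypothesis testing for high-dimensional time series via self-normalization. \emph{Ann. Statist.} 48, 2728--2758.
\item Wendel, J. G. (1962). A problem in geometric probability. \emph{Math. Scand.} 11, 109--111.
\item Yokoyama, R. (1980). Moment bounds for stationary mixing sequences. \emph{Z. Wahrsch. Verw. Gebiete} 52, 45--57.
\item Yu, B. (1994). Rates of convergence for empirical processes of stationary mixing sequences. \emph{Ann. Probab.} 22, 94--116.
\item Zhang, X. and Shao, X. (2016). On the coverage bound problem of empirical likelihood methods for time series. \emph{J. R. Stat. Soc. B} 78, 395--421.
\end{list}

\end{document}
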